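# On the Cost of Running a Learned Verifier and Implications for the Generation–Verification Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers are attractive for Chain-of-Thought reasoning because checking a proof can be far cheaper than finding one. We ask whether this advantage survives when the verifier is learned from examples of correct proofs and must be *trustable*, meaning that on most problems it accepts no faulty proof. In general it does not, even if training time is unlimited and the verifier need only accept one correct proof per problem. All classes of polynomial-size verifiers can be learned from polynomially many examples by polynomial-size trustable verifiers if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. We also determine what interaction with the prover is worth. A constant number of rounds suffices if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Polynomially many rounds always suffice, with sample complexity logarithmic in the number of verifiers in the class. Finally, we show that the advantage does survive for ranking proofs and for verifying batches of proofs, and we find the optimal batch size up to subpolynomial factors.

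## 1 Introduction

Language models write step-by-step solutions faster than experts can read them, and the checking is increasingly handed to learned verifiers. The hope is that checking is easier than solving, so that a small verifier can supervise a much stronger reasoner. For a verifier written by hand, this is the conjecture $\mathsf P\ne\mathsf{NP}$. A learned verifier has the further difficulty that it does not know exactly which rules it should be checking.

Balcan, Blum, Li and Sharma [BBLS25] gave a PAC framework for this problem. They call a verifier trustable if, on most problems, it rejects every faulty reasoning trace while still accepting correct ones. Suppose that problems have many correct proofs and the training set shows one proof per problem. They prove that a class $H$ can then require $\Omega(|H|)$ examples, provided that the learned verifier belongs to $H$ or must accept half of the correct proofs. They ask whether interactive verification can avoid this bound. They also observe that the *target* verifier can be much cheaper than any generator, which leaves open whether a *learned* verifier can be.

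We study both questions under the weakest useful goal: on most problems, the verifier accepts some proof and accepts no faulty one. This goal is statistically easy. A correct generator can be learned from $O(\log|H|/\epsilon)$ examples [JLB+25], and a verifier can accept only that generator's output. But such a verifier solves each problem itself. We show that this cannot be avoided in general.

The reason is as follows. On a problem with a single candidate proof, the verifier has to accept that proof. On a problem with a great many candidates, it has to reject almost all of them, because one is faulty and the training data has not revealed which. When shown a proof, the verifier must therefore work out whether *other* proofs exist. This is the work of a solver.

### 1.1 Contributions

Our results are the following, where $T$ is the length of a trace.

- We show that learned verifiers can be as expensive as solvers. For every search problem we build a class of verifiers that do little more than check its solutions. Any learner for the class either uses $\Omega(|H|)$ examples or outputs verifiers that decide the problem on instances with at most one solution (Theorem 4.6). This holds for improper learners with unlimited training time, expert queries and uniformly random correct proofs. For constant-depth verifiers the resulting lower bound is unconditional (Appendix A).
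- We characterize when small trustable verifiers can be learned for all classes (Theorem 4.8). Without interaction the condition is exactly $\mathsf{NP}\subseteq\mathsf{P/poly}$, and with constantly many rounds it is exactly $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. With polynomially many rounds, $O(\log|H|/\epsilon)$ examples always suffice.
- We show that a small non-interactive verifier can always be made to succeed on an $\Omega(1/T)$ fraction of problems. The exponent is optimal unless the polynomial hierarchy collapses (Theorem 4.9).
- We show that the obstacle is not special to one class. After *any* class is combined with a hard search problem, a small verifier that accepts one proof needs as much data as accepting nearly all proofs in the original class (Theorem 4.11).
- We learn a small scoring function whose top-ranked trace is correct (Theorem 3.2), and a small non-interactive verifier for batches of $O(T^2)$ problems. The exponent 2 is optimal unless the hierarchy collapses (Section 5).

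### 1.2 Related work

*Learning verifiers.* The trustable model of [BBLS25] is a form of learning with one-sided error [Nat87]; see [HMVZ26] for recent work on such learning with queries. An online version [BBF+26] avoids the linear bound by using expert labels on the traces that a generator actually produces. These works bound examples, queries and mistakes. We bound the cost of running the learned verifier.

*Learning from correct demonstrations.* Joshi et al. [JLB+25] learn to output one correct answer from $O(\log|H|/\epsilon)$ demonstrations, by a method related to [SS07]. The weight update in our Algorithm 1 is theirs. We add a committee and a tie-breaking rule, which turn a vote over all of $H$ into a small circuit with $O(T)$ possible scores for constant $\epsilon$.

*Unique witnesses.* The polynomial hierarchy collapses if a unique satisfying assignment can be singled out nondeterministically [HNOS96], by a constant-round protocol [GGH18], or by an isolation procedure that succeeds with probability above $2/3$ [DKMW13]. These are the closest precedents for our lower bounds, and they too use disjunctions of instances. They do not apply directly, because a learned verifier may accept exponentially many proofs and we let it fail on almost all problems. We use one pair of instances per bit, as in Lamport signatures [Lam79], and a minimax argument of the kind used for hard-core distributions [Imp95]. To reach small success probabilities, we telescope over many levels of ambiguity.

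*Computation versus data.* The tradeoffs in [DGR00, BKST25] limit the learner's running time, and [BKST25] obtains an equivalence with $\mathsf{RP}=\mathsf{NP}$. In robust classification there are tasks for which no good small classifier exists [DNV19]. In our setting the learner is unbounded and a perfect small verifier exists, but the data does not identify a sound one.

*Batches.* Forcing a prover to be honest on most of a batch by checking a known average is an idea of [FF93, BT06]. The Rejectron algorithm [GKKM20] can filter a batch while keeping most gold standard traces, but it searches over $H$ at test time. Our batch verifier does no search and asks more of the prover.

## 2 Setup and Definitions

We use the data model of [BBLS25, Section 4.2], with problems and traces encoded in binary. Traces have $T$ bits. A verifier examines the steps of a trace and accepts if it finds none faulty. We write $h(x,\tau)\in\{0,1\}$ for this final verdict.

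Let $H$ be a finite class with $|H|\ge2$, and let $h^*\in H$ be the unknown target. The *correct* traces for a problem $x$ form the set $g(x)=\{\tau:h^*(x,\tau)=1\}$, and all others are *faulty*. A *gold distribution* $P$ is any distribution on pairs $(x,\tau)$ with $\tau\in g(x)$. Examples are independent draws from $P$.

*Size* means Boolean circuit size, inputs included. The class $H$ has *complexity* $s$ if each member has size at most $s$. In that case $T\le s$ and $\log|H|=O(s\log s)$. Polynomials written as $\mathrm{poly}(\cdot)$ do not depend on $H$.

**Definition 2.1 ($r$-round verifier).** An $r$-round verifier $V$ is a circuit evaluated on its input together with the transcript of $r$ rounds of interaction. In each round the prover sends a message of fixed length, and then a fixed number of public coins are tossed. The *value* $\mathrm{val}_V$ of an input is the largest acceptance probability that a prover can achieve. A 0-round verifier is called *plain*, and its values are 0 and 1.

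**Definition 2.2 (minimally trustable).** $V$ is minimally trustable for $x$ if $\mathrm{val}_V(x,\tau)\ge2/3$ for some $\tau$, and $\mathrm{val}_V(x,\tau)\le1/3$ for every faulty $\tau$. A learner has *success* $p$ on $H$ if, for every $h^*\in H$ and every gold distribution, its output is minimally trustable for a fresh problem with probability at least $p$. The probability is over the examples, the learner's coins and the fresh problem.

The learner has unlimited time, and its output need not lie in $H$. In Section 4 our lower bounds also allow adaptive *queries*, in which an expert reports the first faulty step of any trace for any problem.

**Remark 2.3.** A $\gamma$-TVPAC learner in the sense of [BBLS25], for any $\gamma>0$, has success at least $(1-\epsilon)(1-\delta)$. Our lower bounds therefore apply to it. Conversely, success $1-\epsilon\delta$ gives an $(\epsilon,\delta)$ guarantee of minimal trustability by Markov's inequality.

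Interaction cannot help unless completeness is weakened. Thresholding the value turns an interactive verifier into a plain one of unbounded size. If half of the gold traces must be accepted, the linear bound of [BBLS25, Theorem 4.11] then applies.

**Definition 2.4 (refuter).** An $r$-round refuter is an $r$-round verifier whose input describes a circuit $\varphi$ of at most a given size. Its value must be at least $2/3$ if $\varphi$ is unsatisfiable, and at most $1/3$ otherwise.

A plain refuter decides satisfiability, so polynomial-size plain refuters exist exactly when $\mathsf{NP}\subseteq\mathsf{P/poly}$. We use three further facts.

- **(F1)** For each constant $r\ge1$, polynomial-size $r$-round refuters exist if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ [BM88, Adl78]. This inclusion collapses the polynomial hierarchy [Yap83].
- **(F2)** Polynomial-size refuters with polynomially many rounds exist [LFKN92].
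- **(F3)** There is a randomized polynomial-time map on circuits that keeps unsatisfiable circuits unsatisfiable, and makes a satisfiable circuit of size $s$ uniquely satisfiable with probability $\Omega(1/s)$ [VV86].

| Learned object of polynomial size | Learnable for all classes from $\mathrm{poly}(s)$ examples? |
|---|---|
| Plain verifier | if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$ |
| Constant-round verifier | if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ |
| Polynomial-round verifier | yes |
| Scoring function | yes |
| Verifier for batches of $O(T^2)$ problems | yes |
| Verifier for batches of $T^{2-\Omega(1)}$ problems | only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ |

*Table 1: Results for classes of complexity $s$ and small constant error. Each positive result uses $O(\log|H|)$ correct proofs.*

## 3 Learning to Rank Proofs

**Goal:** We want a small circuit $\rho$ that gives each trace an integer score, so that on most problems the best-scoring trace is correct. Our general upper bounds all follow from such a score.

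We begin with a variant of Valiant–Vazirani hashing that breaks ties using few distinct values.

**Lemma 3.1.** *For every $T$ and $\epsilon\in(0,1)$ there are an integer $B\le T\cdot\mathrm{poly}(1/\epsilon)$ and a random function $\psi:\{0,1\}^T\to\{0,\dots,B-1\}$ of size $\mathrm{poly}(T/\epsilon)$ with the following property. On each nonempty set $A$ of traces, $\psi$ has a unique minimizer with probability at least $1-\epsilon/2$.*

*Proof.* Let $D=6/\epsilon$, $b=\lceil\log_2(8D^3)\rceil$, $T'=T+\lceil\log_2(2D^2)\rceil$ and $M=2^{T'}$. Let $U:\mathbb F_2^T\to\mathbb F_2^{T'}$ be a random affine map. Read as integers in $[0,M)$, its values are uniform and pairwise independent.

For an integer $v$ with $d$ binary digits, put $e=\max(0,d-b)$ and $\mathrm{rd}(v)=e2^b+\lfloor v/2^e\rfloor$. The function $\mathrm{rd}$ is nondecreasing and is less than $B=(T'+1)2^b$ on $[0,M)$. At most $2^e\le1+2^{1-b}v$ integers share the value $\mathrm{rd}(v)$. Set $\psi=\mathrm{rd}\circ U$.

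Let $\theta=\min(M,\lceil DM/|A|\rceil)$, so that $\theta\le2DM/|A|$. Some $\tau\in A$ has $U(\tau)<\theta$, except with probability $1/D$. This is trivial if $\theta=M$. Otherwise the number of such $\tau$ has mean at least $D$ and variance at most its mean, and Chebyshev's inequality applies.

The expected number of pairs $\tau\ne\tau'$ in $A$ with $U(\tau)<\theta$ and $\psi(\tau)=\psi(\tau')$ is at most
$$|A|^2\cdot\frac\theta M\cdot\frac{1+2^{1-b}\theta}{M}\le\frac{2D|A|}{M}+\frac{8D^2}{2^b}\le\frac2D .$$
So, except with probability $3/D=\epsilon/2$, the minimizer of $U$ on $A$ is the unique minimizer of $\psi$. ∎

**Algorithm 1 (Reweighted committee).** Set $\alpha=\epsilon/64$, $K=\lceil8(T+1+\ln(1/\alpha))/\alpha\rceil$ and $W=B(\lceil\log_2(1/\alpha)\rceil+1)$. Give every $h\in H$ weight 1. For each example $(x_i,\tau_i)$, $i=1,\dots,m$:

1. Let $\mu_i$ be the distribution on $H$ proportional to the weights. Draw a committee of $K$ verifiers independently from $\mu_i$, and draw a fresh $\psi_i$ from Lemma 3.1.
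2. Let $\hat\mu_i(x,\tau)$ be the fraction of the committee that rejects $(x,\tau)$. Let the *grade* $\lambda_i(x,\tau)$ be the least integer $j\ge0$ with $\hat\mu_i(x,\tau)\le2^j\alpha$. Define $\rho_i(x,\tau)=W-B\lambda_i(x,\tau)-\psi_i(\tau)$.
3. Let $\hat\tau_i$ be the lexicographically first maximizer of $\rho_i(x_i,\cdot)$.
4. Multiply by 0 the weight of each $h$ that rejects $(x_i,\tau_i)$. Multiply by $9/8$ the weight of each $h$ that rejects $(x_i,\hat\tau_i)$.

Return $\rho=\rho_I$ for a uniformly random $I\in[m]$.

**Theorem 3.2.** *Let $H$ have complexity $s$. Given $m=\lceil64\ln|H|/\epsilon\rceil$ examples, Algorithm 1 returns a score $\rho$ of size $\mathrm{poly}(s/\epsilon)$ with values in $\{0,\dots,W\}$, where $W\le T\cdot\mathrm{poly}(1/\epsilon)$. With probability at least $1-\epsilon$ over the training and a fresh problem $x$, the function $\rho(x,\cdot)$ has a unique maximizer, and that maximizer is correct.*

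*Proof.* The bounds on size and range are immediate. Write $\mu_i(x,\tau)$ for the $\mu_i$-mass of the verifiers that reject $(x,\tau)$.

*The weights.* Round $i$ multiplies the total weight by at most $1-\mu_i(x_i,\tau_i)+\mu_i(x_i,\hat\tau_i)/8$. The final weight of $h^*$ is $(9/8)^F$, where $F$ counts the rounds in which $\hat\tau_i$ is faulty. Hence
$$F\ln\tfrac98\le\ln|H|+\sum_{i=1}^m\big(\tfrac18\mu_i(x_i,\hat\tau_i)-\mu_i(x_i,\tau_i)\big).$$
Let $(x,\tau)$ be a fresh example, and let $\hat\tau$ be the first maximizer of $\rho_I(x,\cdot)$. Each $(x_i,\tau_i)$ is independent of $(\mu_i,\rho_i)$. Taking expectations and using $\ln\frac98\ge\frac1{16}$ gives
$$\tfrac1{16}\Pr[\hat\tau\text{ is faulty}]\le\frac{\ln|H|}m+\mathbb E\big[\tfrac18\mu_I(x,\hat\tau)-\mu_I(x,\tau)\big].\tag{1}$$

*The committee.* Fix $\mu=\mu_I$ and $x$, and write $\hat\mu=\hat\mu_I$. For any one trace, the Chernoff bounds show that each of the inequalities $\hat\mu\le2\mu+\alpha$ and $\mu\le2\hat\mu+\alpha$ fails with probability at most $e^{-K\alpha/8}$. So both hold for all $2^T$ traces, except with probability $\alpha$.

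The trace $\hat\tau$ has the least grade, which implies $\hat\mu(x,\hat\tau)\le\alpha+2\hat\mu(x,\tau)$. When both inequalities hold for all traces, this gives $\mu(x,\hat\tau)\le8\mu(x,\tau)+7\alpha$. The expectation in (1) is therefore at most $\alpha$.

*Conclusion.* By (1), $\hat\tau$ is faulty with probability at most $32\alpha=\epsilon/2$. The set of traces of least grade does not depend on $\psi_I$. By Lemma 3.1, the maximizer is therefore unique except with probability $\epsilon/2$. ∎

Because the scores are integers, $\rho$ can safely be optimized as a reward. A generator whose expected score is within $\zeta$ of the optimum outputs a maximizer with probability at least $1-\zeta$.

## 4 Trustable Verification with Small Verifiers

**Goal:** We now want a small verifier that accepts or rejects a single trace. We show that such a verifier can be learned from few examples if a small refuter exists, and only then.

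### 4.1 Logarithmic sample complexity from a refuter

**Theorem 4.1.** *Let $H$ have complexity $s$, and let $\epsilon\in(0,1)$. There is $s'=\mathrm{poly}(s/\epsilon)$ for which the following holds. If circuits of size $s'$ have an $r$-round refuter of size $S$, then $H$ can be learned with success $1-\epsilon$ from $O(\log|H|/\epsilon)$ examples, by $r$-round verifiers of size $S+\mathrm{poly}(s/\epsilon)$.*

*Proof.* Learn $\rho$ by Theorem 3.2. On input $(x,\tau)$, run the refuter on the circuit $\tau'\mapsto\mathbb I[\rho(x,\tau')>\rho(x,\tau)]$. This circuit is unsatisfiable exactly when $\tau$ is a maximizer. ∎

**Corollary 4.2.** *Every class $H$ of complexity $s$ can be learned*

1. *with success $1-\epsilon$ from $O(\log|H|/\epsilon)$ examples, by interactive verifiers whose size and number of rounds are $\mathrm{poly}(s/\epsilon)$;*
2. *with success $\Omega(1/T)$ from $O(\log|H|)$ examples, by plain verifiers of size $\mathrm{poly}(s)$.*

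*Proof.* The first part follows from Theorem 4.1 and (F2). For the second, learn $\rho$ with $\epsilon=1/2$, choose $\theta\in\{0,\dots,W\}$ uniformly, and accept when $\rho(x,\tau)\ge\theta$. The threshold equals the top score with probability $1/(W+1)=\Omega(1/T)$, and in that case only maximizers are accepted. ∎

### 4.2 Linear sample complexity without a refuter

Fix a relation $R\subseteq\{0,1\}^n\times\{0,1\}^n$ between instances and witnesses. Let $Y$ be the set of instances with exactly one witness, and $Z$ the set with none. Assume that both are nonempty. An $r$-round *separator* for $R$ is an $r$-round verifier with value at least $1-e^{-n}$ on $Z$ and at most $e^{-n}$ on $Y$. A plain separator is simply a circuit that tells $Y$ from $Z$.

**Definition 4.3 (the class $H_{t,\ell}(R)$).** A problem is an array of instances $y_{k,i,a}$, with $k\in[t]$, $i\in[\ell]$ and $a\in\{0,1\}$. It asks for a witness to one instance in each pair $(y_{k,i,0},y_{k,i,1})$.

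A trace has one step $(a_{k,i},w_{k,i})$ for each $(k,i)$. It is *genuine* if every $w_{k,i}$ is a witness for $y_{k,i,a_{k,i}}$. Its *route in block $k$* is $(a_{k,1},\dots,a_{k,\ell})\in\{0,1\}^\ell$.

For $c\in\{0,1\}^\ell$, the verifier $h_c$ declares a step faulty if its witness is wrong or if it completes the route $c$ in some block. Set $H_{t,\ell}(R)=\{h_c:c\in\{0,1\}^\ell\}$.

Thus $h_c$ checks witnesses and forbids one route. The class has $2^\ell$ members and $T=t\ell(n+1)$. Its complexity is $O(t\ell)$ times the size of a circuit for $R$.

A *probe* of a verifier $V$ is a function
$$u(y)=\max_{\tau\in Q}\mathrm{val}_V(x[y],\tau),\qquad y\in\{0,1\}^n .$$
Here $x[y]$ is a fixed problem with $y$ placed in one entry. The set $Q$ consists of the traces in which at most $(t-1)\ell$ specified steps each take one of two fixed values, and all other steps are fixed. If $V$ is plain and $t=1$, a probe is just $V$ with all but $n$ inputs fixed.

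A pair of distributions $\nu_Y$ on $Y$ and $\nu_Z$ on $Z$ is *$\xi$-hard* for a set of functions if each function $u$ in the set satisfies $\mathbb E_{\nu_Z}u-\mathbb E_{\nu_Y}u\le\xi$. Throughout, $\xi>0$, and we put $\kappa=1$ for plain verifiers and $\kappa=3$ for interactive ones.

**Lemma 4.4.** *Suppose that some pair is $\xi$-hard for all probes of the verifiers in a set $\mathcal V$. Then a learner for $H_{t,\ell}(R)$ that uses $m$ examples and $m$ queries, and outputs a member of $\mathcal V$, has success at most*
$$\kappa\Big(\frac1{t+1}+\ell\xi\Big)+\frac{(2m+1)t}{2^\ell}.$$
*This holds even if the gold trace is always uniform on $g(x)$.*

*Proof.* *The distributions.* Draw a *level* $j$ uniformly from $\{0,\dots,t\}$, and draw independent uniform routes $\sigma_1,\dots,\sigma_t$. Then draw the entries independently. The entry $y_{k,i,a}$ comes from $\nu_Y$ if $k\le j$ or $a=\sigma_{k,i}$, and from $\nu_Z$ otherwise. A genuine trace may take any route in blocks $1,\dots,j$ and must take $\sigma_k$ in each block $k>j$. It is determined by its routes.

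Let $P$ be the law of this problem together with the genuine trace whose routes are $\sigma_1,\dots,\sigma_t$. Let $P_c$ be $P$ conditioned on $\sigma_k\ne c$ for all $k$. Then $P_c$ is a gold distribution for $h_c$, and given $x$ its trace is uniform on $g(x)$. It suffices to bound the success on $(h_c,P_c)$ for a uniformly random $c$.

*The learner does not see $c$.* Consider an ideal run in which the examples and the test problem come from $P$, the expert ignores the forbidden route, and $c$ is drawn independently. We obtain the real run by redrawing from $P_c$ each draw that contains the route $c$, and by answering queries according to $h_c$.

The two runs coincide unless $c$ is among the at most $(2m+1)t$ routes in the examples, queries and test draw of the ideal run. This has probability at most $(2m+1)t/2^\ell$. It remains to show, for each fixed $V\in\mathcal V$, with $x$ drawn from $P$ and $c$ independent and uniform, that
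$$\Pr[V\text{ is minimally trustable for }x\text{ when }h^*=h_c]\le\kappa\Big(\frac1{t+1}+\ell\xi\Big).\tag{2}$$

*Telescoping.* Let $v$ be the largest value that $V$ gives a genuine trace for $x$. At level $j\ge1$, let $f$ be the largest value that it gives a genuine trace with route $c$ in block $j$. At level 0, let $f=0$.

We always have $f\le v$. If $V$ is minimally trustable, its trace of value at least $2/3$ is correct and hence genuine, while every trace counted by $f$ is faulty. In that case $v-f\ge1/\kappa$. Write $v_j$ and $f_j$ for the expectations of $v$ and $f$ at level $j$. The probability in (2) is then at most
$$\kappa\,\mathbb E[v-f]=\frac\kappa{t+1}\Big(v_t+\sum_{j=1}^t(v_{j-1}-f_j)\Big).$$
Since $v_t\le1$, it suffices to show that $v_{j-1}-f_j\le\ell\xi$ for each $j\ge1$.

*Adjacent levels.* Let $Q$ be the set of genuine traces with arbitrary routes in blocks $k<j$ and route $\sigma_k$ in each block $k\ge j$. Let $G=\max_{\tau\in Q}\mathrm{val}_V(x,\tau)$.

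At level $j-1$, the set $Q$ contains all genuine traces, so $\mathbb EG=v_{j-1}$. At level $j$, the route $\sigma_j$ is uniform and independent of the problem, as is $c$, so $\mathbb EG=f_j$.

The two levels differ only in the $\ell$ entries $y_{j,i,1-\sigma_{j,i}}$. These come from $\nu_Z$ at level $j-1$ and from $\nu_Y$ at level $j$, and $Q$ does not depend on them. Switch them from $\nu_Z$ to $\nu_Y$ one at a time. With the routes and all other entries fixed, $G$ is a probe of $V$ as a function of the entry being switched. Each switch therefore lowers $\mathbb EG$ by at most $\xi$. ∎

If no hard pair exists, the probes can be combined to work on every instance.

**Lemma 4.5.** *Let $\mathcal U$ be a finite set of functions $\{0,1\}^n\to[0,1]$ with no $\xi$-hard pair, and let $q=\lceil8(n+1)/\xi^2\rceil$. There are $u_1,\dots,u_q\in\mathcal U$ and $\theta$ such that $\frac1q\sum_iu_i$ is at least $\theta+\xi/4$ on $Z$ and at most $\theta-\xi/4$ on $Y$.*

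*Proof.* Consider the zero-sum game in which one player picks $u\in\mathcal U$, the other picks $(z,y)\in Z\times Y$, and the payoff is $u(z)-u(y)$. A mixed strategy of the second player matters only through its two marginals. By the minimax theorem, some distribution on $\mathcal U$ has $\mathbb Eu(z)-\mathbb Eu(y)\ge\xi$ for all $z$ and $y$.

Let $\theta$ be the midpoint of $\min_z\mathbb Eu(z)$ and $\max_y\mathbb Eu(y)$. Draw $q$ functions independently from this distribution. By Hoeffding's inequality, their average is within $\xi/4$ of its mean on all inputs, except with probability $2^{n+1}e^{-q\xi^2/8}<1$. ∎

**Theorem 4.6 (a learned verifier is a solver).** *Let $\zeta\in(0,1)$ and $(2m+1)t\le\zeta2^\ell$. Suppose that a learner for $H_{t,\ell}(R)$ uses $m$ examples and $m$ queries, outputs $r$-round verifiers of size at most $S$, and has success greater than $\kappa(\frac1{t+1}+2\zeta)$. Then $R$ has an $r$-round separator of size*
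$$O(Sn\ell^2/\zeta^2)\ \text{ if }r\ge1,\qquad O(2^{(t-1)\ell}Sn\ell^2/\zeta^2)\ \text{ if }r=0.$$
*If $r=0$ and $t=1$, the separator is one threshold gate applied to restrictions of the learner's possible outputs.*

*Proof.* Let $\xi=\zeta/\ell$. By Lemma 4.4, no pair is $\xi$-hard for the probes of the learner's possible outputs. There are finitely many such probes, so Lemma 4.5 gives $u_1,\dots,u_q$ and $\theta$.

If $r=0$, each $u_i$ is an OR of at most $2^{(t-1)\ell}$ restrictions of a verifier. The separator tests whether $\sum_iu_i\ge\theta q$.

If $r\ge1$, then $u_i(y)$ is the value of an $r$-round game of size $O(S)$. The prover names a trace in $Q$ as part of its first message, and the verifier is then run on that trace. Play the $q$ games in parallel with independent coins, and accept if the number $A$ of games won is at least $\theta q$.

On $Z$, the prover plays each game optimally. By Hoeffding's inequality it is rejected with probability at most $e^{-q\xi^2/8}\le e^{-n}$.

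For $y\in Y$ and $\lambda\ge0$, every prover strategy satisfies
$$\mathbb Ee^{\lambda A}\le\prod_{i=1}^q\big(1+(e^\lambda-1)u_i(y)\big).$$
This follows by backward induction on the moves. A product of nonnegative functions of the separate transcripts factors both under maximization over messages and under averaging over independent coins. The right side is the moment generating function of a sum of independent Bernoulli variables with means $u_i(y)$. Hoeffding's bound therefore applies again, and the acceptance probability is at most $e^{-n}$. ∎

For example, take $r=0$, $t=1$ and $\zeta=1/20$, and suppose that telling $Y$ from $Z$ requires size $C$. Then a learner that reaches success $2/3$ from $1\le m\le|H|/60$ examples needs verifiers of size $\Omega(C/(n\ell^2))$.

**Remark 4.7 (a solver is enough).** Suppose that a circuit of size $C$ decides which instances have a witness, and let $s$ be the complexity of $H_{1,\ell}(R)$. Then $O(\ell/\epsilon)$ examples give success $1-\epsilon$ with plain verifiers of size $O(\ell C+s)+\mathrm{poly}(\ell/\epsilon)$.

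To see this, note that a genuine trace with route $a$ is rejected only by $h_a$. Run the weight update of Algorithm 1, taking $\hat\tau_i$ to be a genuine trace on the first available route of least weight. Then $\mu_i(x_i,\hat\tau_i)\le\mu_i(x_i,\tau_i)$, so the derivation of (1) bounds the error by $16\ln|H|/m$. The available routes form a subcube, which $2\ell$ calls to the decision circuit identify. At most $2m$ weights differ from 1, so the chosen route can then be found in size $\mathrm{poly}(m,\ell)$. The verifier accepts the genuine traces on that route.

### 4.3 What interaction is worth

Let $R^{\rm SAT}_n$ relate a padded $n$-bit description of a circuit to its satisfying assignments, padded with zeros.

If $R^{\rm SAT}_n$ has polynomial-size $r$-round separators for all large $n$, then polynomial-size $r$-round refuters exist. Indeed, by (F3) and a union bound, we can fix polynomially many random strings so that every satisfiable circuit of a given size has at least one image in $Y$. All images of an unsatisfiable circuit lie in $Z$. The refuter runs the separator on all the images in parallel, and accepts if every run accepts.

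**Theorem 4.8 (main theorem).** *Fix a constant $r\ge0$. The following are equivalent, where (b)–(d) refer to all classes $H$ of complexity $s$, for all large $s$.*

*(a) $\mathsf{NP}\subseteq\mathsf{P/poly}$ if $r=0$, or $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ if $r\ge1$.*

*(b) For every $\epsilon$, every $H$ can be learned with success $1-\epsilon$ from $O(\log|H|/\epsilon)$ examples, by $r$-round verifiers of size $\mathrm{poly}(s/\epsilon)$.*

*(c) For some constant $p>0$, every $H$ can be learned with success $p$ from $\mathrm{poly}(s)$ examples and queries, by $r$-round verifiers of size $\mathrm{poly}(s)$.*

*(d) For some constant $\beta<1$, every $H$ can be learned with success $2/3$ from $2^{s^\beta}$ examples and queries, by $r$-round verifiers of size $\mathrm{poly}(s)$.*

*Proof.* Statement (a) is equivalent to the existence of polynomial-size $r$-round refuters, so Theorem 4.1 shows that (a) implies (b). Since $\log|H|=O(s\log s)$, (b) implies (c) and (d). For the converses, we apply Theorem 4.6 to $H_{t,\ell}(R_n^{\rm SAT})$ and obtain polynomial-size separators.

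Assume (c). Choose constants $t$ and $\zeta$ with $3(\frac1{t+1}+2\zeta)<p$. Let $s=\mathrm{poly}(n)$ bound the complexity of the class for all $\ell\le n$, and let $m=\mathrm{poly}(s)$ be the bound in (c). Take $\ell=\lceil\log_2((2m+1)t/\zeta)\rceil=O(\log n)$. Then $2^{(t-1)\ell}=\mathrm{poly}(n)$, so the separator has polynomial size.

Assume (d). Let $\zeta=1/20$, and let $t=1$ if $r=0$ and $t=8$ otherwise. Then $\kappa(\frac1{t+1}+2\zeta)<2/3$. The class has complexity $s=\ell\cdot\mathrm{poly}(n)$. Take $\ell=n^a$, with the constant $a$ so large that $s^\beta\le\ell/2$ for large $n$. Then $m\le2^{\ell/2}$, so Theorem 4.6 applies, and the separator again has polynomial size. ∎

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, self-reducibility turns every small verifier into a small generator. So small plain verifiers are learnable in general only if there was no superpolynomial gap between generation and verification to begin with.

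We next show that guessing the top score, as in Corollary 4.2, is nearly optimal.

**Theorem 4.9.** *Fix a constant $r\ge0$ and $0<\beta<\beta'<1$. Suppose that, for large $T$, every class of complexity $s$ can be learned with success $T^{-1+\beta'}$ from $2^{T^\beta}\mathrm{poly}(s)$ examples and queries, by $r$-round verifiers of size $\mathrm{poly}(s)$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*Proof.* We may assume $r\ge1$. Choose an integer $d>2/(\beta'-\beta)$, and put $a=\lfloor\beta d\rfloor+1$. Then $\beta d<a$ and $a+1<\beta'd$. Take $\ell=n^a$, $t=n^{d-a-1}$ and $\zeta=1/t$, so that $T=\Theta(n^d)$.

Since $T^\beta=o(\ell)$, we have $(2m+1)t\le\zeta2^\ell$ for large $n$. Also $3(\frac1{t+1}+2\zeta)\le9/t=o(T^{-1+\beta'})$. Theorem 4.6 gives polynomial-size $r$-round separators for $R_n^{\rm SAT}$, and (F1) finishes the proof. ∎

**Remark 4.10 (witness isolation).** Consider a randomized polynomial-time procedure that removes satisfying assignments from a circuit on $T$ variables. Suppose that on every satisfiable circuit it leaves exactly one with probability at least $p$. By [DKMW13], a constant $p>2/3$ implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.

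Apply the procedure to the circuit that tests whether a trace for $x$ is genuine. For each setting of its coins this gives a small plain verifier. On average over the coins, the left side of (2) is at least $p-t/2^\ell$. The arguments above therefore give $\mathsf{NP}\subseteq\mathsf{P/poly}$ for every constant $p>0$. They give $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ for $p\ge T^{-1+\beta'}$ with any constant $\beta'>0$.

### 4.4 Accepting one proof is as hard as accepting most

The case $t=1$ extends to every class. Let $H$ be any class whose traces have $\ell$ bits. A problem of the class $H\otimes R$ consists of a problem $x$ of $H$ and instances $y_{i,a}$, for $i\in[\ell]$ and $a\in\{0,1\}$. The verifier corresponding to $h\in H$ accepts $(\tau,w_1,\dots,w_\ell)$ if $h(x,\tau)=1$ and each $w_i$ is a witness for $y_{i,\tau[i]}$, where $\tau[i]$ is the $i$th bit of $\tau$.

As in [BBLS25], a plain verifier is *sound* for $x$ if it accepts no faulty trace. It is *$(1-\eta)$-complete* for $x$ if it accepts a random gold trace for $x$ with probability at least $1-\eta$.

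**Theorem 4.11.** *Suppose that $H\otimes R$ can be learned with success $1-\epsilon$ from $m$ examples by plain verifiers of size $S$, and let $\xi,\eta\in(0,1)$. Then at least one of the following holds.*

1. *$R$ has a plain separator of size $O(Sn/\xi^2)$.*
2. *$H$ has a learner with $m$ examples whose verifier is sound and $(1-\eta)$-complete for a fresh problem with probability at least $1-2\epsilon-(2\epsilon+\ell\xi)/\eta$.*

*Proof.* If the first alternative fails, Lemma 4.5 gives a pair that is $\xi$-hard for circuits of size $S$.

Extend each example $(x,\tau)$ as follows. Draw the entries $y_{i,\tau[i]}$ from $\nu_Y$ and attach their witnesses. With probability $1/2$, draw all other entries from $\nu_Y$, and call the problem *open*. Otherwise draw them from $\nu_Z$, and call it *forced*. Run the given learner on the extended examples to get $V$. It fails with probability at most $2\epsilon$ on each kind of problem.

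Now draw one array $y$ entirely from $\nu_Y$. Output the verifier $V'$ that, on input $(x,\tau)$, attaches $y$ and the witnesses for the entries $y_{i,\tau[i]}$, and runs $V$.

If $V'$ is unsound for $x$, then $V$ is unsound for the open problem $(x,y)$. This has probability at most $2\epsilon$.

On a forced problem the gold trace is the only correct trace, so $V$ accepts it with probability at least $1-2\epsilon$. Switching the $\ell$ unused entries from $\nu_Z$ to $\nu_Y$ lowers this probability by at most $\ell\xi$. Hence $V'$ rejects a fresh gold example with probability at most $2\epsilon+\ell\xi$. Markov's inequality completes the proof. ∎

## 5 Batch Verification

The score $\rho$ falls short of a verifier only because the top score of a problem is hard to compute. Its average over problems, however, can be estimated in training.

**Goal:** The prover sees $N$ independent problems and the verifier, and then submits a list with one trace per problem. A *batch verifier* is a circuit that accepts or rejects the whole list, without interaction. It is *$\epsilon$-trustable* for the batch if it accepts some list, and every list it accepts has at most $\epsilon N$ faulty traces.

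**Theorem 5.1.** *Let $H$ have complexity $s$, and let $\epsilon,\delta\in(0,1)$. There is $N\le T^2\,\mathrm{poly}(1/(\epsilon\delta))$ for which the following holds. From $O(\log|H|/(\epsilon\delta))$ examples and $N$ further problems without proofs, one can learn a batch verifier of size $\mathrm{poly}(s/(\epsilon\delta))$ that is $\epsilon$-trustable for a fresh batch of $N$ problems with probability at least $1-\delta$.*

*Proof.* Learn $\rho$ by Theorem 3.2 with error $\epsilon\delta/4$. Let $\rho^*(x)=\max_\tau\rho(x,\tau)$ and $N=\lceil16W^2/(\epsilon^2\delta)\rceil$. Let $\bar\rho$ be the average of $\rho^*$ over the $N$ further problems. The verifier accepts a list if its average score is at least $\bar\rho-\epsilon/4$.

Given $\rho$, the difference between $\bar\rho$ and the average of $\rho^*$ on the fresh batch has mean zero and variance at most $W^2/(2N)$. By Chebyshev's inequality, it is at most $\epsilon/4$ in absolute value, except with probability $\delta/2$.

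In that event a list of maximizers is accepted. Moreover, every accepted list has average score within $\epsilon/2$ of the best possible, so it contains at most $\epsilon N/2$ non-maximizers. Finally, by Markov's inequality, at most $\epsilon N/2$ of the problems have a faulty maximizer, except with probability $\delta/2$. ∎

**Lower bound.** The batch cannot be made much smaller.

**Theorem 5.2.** *Fix $\epsilon<1/2$, $\beta>0$ and a batch size $N=N(T)\le T^{2-\beta}$. Suppose that for every class of complexity $s$, $\mathrm{poly}(s)$ examples suffice to learn a batch verifier of size $\mathrm{poly}(s)$ that is $\epsilon$-trustable with probability at least $1/2$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*Proof.* Take $R=R_n^{\rm SAT}$, $\ell=n$ and $t=n^b$ for a constant integer $b>4/\beta$. Then $N=o(t^2)$.

*The class and the distributions.* We make two changes to the construction in Lemma 4.4. First, each problem carries a uniformly random tag $z\in\mathbb F_{2^\ell}$. The index $c$ is now a polynomial of degree less than $N$ over this field, and $h_c$ forbids the route $c(z)$. The class has complexity $\mathrm{poly}(n)$. Second, level $j\in[t]$ has probability $\pi(j)=a_j^2/A$, where $a_j=\min(j,t+1-j)$ and $A=\sum_ja_j^2\ge t^3/16$.

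Let $c$ be uniformly random. The coupling in Lemma 4.4 fails with probability at most $(m+N)t/2^\ell$. Two tags in the batch collide with probability at most $N^2/2^\ell$. Up to an error $o(1)$, we may therefore assume that the verifier $V$, the batch and the forbidden routes $c_1,\dots,c_N$ are mutually independent, and that each $c_i$ is uniform. Fix $V$ and the tags.

*Adjacent levels.* For a vector $J$ of levels, let $v(J)$ be the probability that $V$ accepts a list in which all but at most $\epsilon N$ traces are genuine. Let $f(J)$ be the probability that it accepts a list in which, for all but at most $\epsilon N$ indices $i$, trace $i$ is genuine and has route $c_i$ in block $J_i$.

The second event implies the first. Since $\epsilon<1/2$, trustability requires the first to hold and the second to fail. The probability of trustability is thus at most $\mathbb E[v(J)-f(J)]+o(1)$.

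For problem $i$, define $Q_i$ as in Lemma 4.4 with $j=J_i$. Then $v(J-\mathbf 1)$ and $f(J)$ are both the probability that $V$ accepts a list with all but at most $\epsilon N$ traces in their sets $Q_i$. The two underlying distributions differ in $N\ell$ entries, on which the sets $Q_i$ do not depend. As a function of one such entry, the event is computed by a nondeterministic circuit of size $\mathrm{poly}(n)$.

Suppose that some pair is $\xi$-hard for nondeterministic circuits of this size, with $\xi=1/(10N\ell)$, and use it in the construction. Switching entries one at a time gives $f(J)\ge v(J-\mathbf 1)-1/10$.

*Shifting the levels.* With $a_0=a_{t+1}=0$, the Hellinger affinity between $\pi$ and its shift is
$$\sum_j\frac{a_ja_{j+1}}A=1-\frac1{2A}\sum_{j=0}^t(a_{j+1}-a_j)^2\ge1-\frac{16}{t^2}.$$
The total variation distance between $J$ and $J-\mathbf 1$ is therefore at most $\sqrt{1-(1-16/t^2)^{2N}}\le\sqrt{32N}/t=o(1)$. So $\mathbb E[v(J)-f(J)]\le1/10+o(1)$, which contradicts the hypothesis.

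Hence no such pair exists for large $n$. Lemma 4.5 then gives a threshold of polynomially many nondeterministic circuits, which is a one-round separator of polynomial size. The conclusion follows from (F1). ∎

## 6 Discussion

The existence of a cheap verifier does not imply that a cheap verifier can be learned. The obstacle is that the verifier must rule out better alternatives to the proof in front of it. Each of our positive results moves that task elsewhere: to an optimizer, to a long interaction, or to an average over many problems.

Two limitations should be kept in mind. The lower bounds concern worst-case classes, so a domain whose proofs have an easily checked normal form may escape them. The general upper bounds use exponential training time, and they ask the honest prover to maximize a score or run the sum-check protocol. This can be much harder than finding one correct proof.

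Two questions remain open. For plain verifiers, can the conclusion of Theorem 4.9 be strengthened to $\mathsf{NP}\subseteq\mathsf{P/poly}$? For which natural classes can a reliable score be maximized at about the cost of finding one proof?

## A Examples

For plain verifiers and $t=1$, our reduction only fixes inputs and takes one threshold. It therefore applies to depth as well as size. In both examples below, a reasoner who knows the target can generate correct proofs in polynomial time.

**Example A.1 (Parity).** Let the witness for $y\in\{0,1\}^n$ be its sequence of running parities, required to end in 0. Then $Y$ is the set of even strings and $Z$ is the set of odd strings. Each member of $H=H_{1,n}(R)$ is a CNF with $O(n^2)$ clauses, since each local check reads at most four bits and one more clause forbids the route $c$.

For every depth $d$ there is $\beta>0$ such that, for large $n$, unbounded fan-in AND/OR/NOT circuits of depth $d$ and size $2^{n^\beta}$ agree with parity on at most a $\frac12+2^{-n^\beta}$ fraction of inputs [Hås87]. The uniform distributions on $Y$ and $Z$ are thus $2^{1-n^\beta}$-hard for these circuits. By Lemma 4.4, a learner that outputs such circuits has success at most
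$$\tfrac12+o(1)+(2m+1)/2^n.$$
It needs $\Omega(|H|)$ examples or queries to reach success $2/3$, and no complexity assumption is involved. By Remark 4.7, $O(\log|H|)$ examples suffice for polynomial-size verifiers of unrestricted depth.

**Example A.2 (State tracking and single-pass verifiers).** Let $y$ encode a sequence of elements of the group $S_5$. Let its witness be the sequence of prefix products, required to end in the identity. The members of $H=H_{1,n}(R)$ are again polynomial-size CNFs. Telling $Y$ from $Z$ is complete for non-uniform $\mathsf{NC}^1$ under projections [Bar89].

Suppose that a learner reaches success $2/3$ from at most $|H|/60$ examples, and outputs threshold circuits of constant depth and polynomial size. Theorem 4.6 then gives a separator of the same kind, so non-uniform $\mathsf{TC}^0$ equals $\mathsf{NC}^1$.

Such circuits can simulate one forward pass of a constant-depth, log-precision transformer [MS23]. Thus, unless these two classes coincide, a trustable single-pass verifier of this type needs exponentially many examples, although the target is only a CNF. A verifier that may carry out sequential reasoning of its own needs only $O(\log|H|)$ examples, by Remark 4.7.
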